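\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Size of the Damping-Induced Bound in\\
Mechanical Systems with Variable Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a mechanical system with $r$ unactuated cyclic variables that starts from rest and whose actuated variables move at bounded speed. We ask by what factor the momentum of the cyclic variables can exceed the bound on the term that the actuated velocities contribute to it. The damping matrix is assumed to be a positive semi-definite Hessian, and the eigenvalues of the inertia matrix of the cyclic variables stay in an interval whose endpoints have ratio $\kappa$. For $r=1$ the worst-case factor is $1$. We prove that for all $r\ge2$ and $\kappa\ge1$ it lies between $\exp((c\kappa)^{r/4})$ and $\exp((C\kappa)^{r/4})$, where $c$ and $C$ are positive absolute constants. It grows doubly exponentially in $r$ for every fixed $\kappa>1$. The lower bounds need only one actuator, and hold within the class covered by the self-recovery and boundedness theorems of Chang and Jeon. For constant damping matrices we find the worst-case factor exactly. Examples show that the factor becomes infinite if symmetry, integrability or semi-definiteness of the damping matrix is dropped.
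\end{abstract}

\section{Introduction}

A person who sits on a swivel stool and spins a wheel makes the stool turn the other way. Without friction, the total angular momentum stays zero. With viscous friction in the bearing, the floor supplies angular momentum, but only a limited amount: the total never exceeds the largest angular momentum that the wheel has had relative to the stool. This holds however strong the friction is, however it depends on the angle of the stool, and however the person changes the moment of inertia by moving his arms. The momentum supplied by the floor is, up to sign, the integral of the friction coefficient over the angle travelled. For a constant positive coefficient the stool can therefore turn only so far, and it returns to its initial angle once the wheel is stopped.

These two effects are known as damping-induced boundedness and damping-induced self-recovery. They were demonstrated by Ruina and proved for one cyclic variable by Chang and Jeon \cite{CJ1}; see \cite{CJ2} for the history. In \cite{CJ2}, Chang and Jeon extended both effects to several cyclic variables, for damping matrices that are Hessians of suitable functions $U$. Later work treats drag coupling on principal bundles \cite{Dear} and fluid bearings \cite{Kotwal}. The boundedness theorem of \cite{CJ2} is qualitative. Its proof confines the motion to a sublevel set of $U$, and the resulting bound on the momentum depends on the damping. This leaves open whether the damping-independent bound for the stool survives for several variables, and what it then costs.

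Mathematically, the question concerns the size of $\nabla U$ along solutions of $M(t)\dot x=-\nabla U(x)+d(t)$, where $d$ is bounded and $M$ is the inertia matrix. For $M=I$ and convex $U$, classical theory shows that $\|\nabla U\|$ does not increase when $d=0$, and gives estimates in $L^2$ when $d\neq0$ \cite{Brezis}. Bounds that are uniform over all convex $U$ are known for the length of unforced trajectories \cite{MP,DDDL}. No such bound holds for the deviation caused by a forcing with bounded integral \cite{SG}. For linear second-order equations with bounded forcing, sharp velocity bounds are known to differ between one and several dimensions \cite{Ghisi}. None of these works gives a pointwise bound on the gradient for variable $M$. In a multibody system $M$ changes with the shape, and this is the case of interest here.

This paper answers the question for positive semi-definite damping. Let $r$ be the number of cyclic variables, let $\kappa$ be the ratio of the upper and lower bounds on $M$, and let $B(r,\kappa)$ be the best constant in the momentum bound, normalized so that $B(1,\kappa)=1$. We prove that
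\[
\exp\big((c\kappa)^{r/4}\big)\le B(r,\kappa)\le\exp\big((C\kappa)^{r/4}\big)
\qquad(r\ge2,\ \kappa\ge1)
\]
with absolute constants $c,C>0$. So the bound survives, but it is enormous. An arbitrarily small variation of the inertia already causes doubly exponential growth: for $\kappa$ near $1$, the growth rate of $\log\log B$ in $r$ is of order $(\kappa-1)^4$, up to a logarithmic factor. If the damping matrix is constant, the best constant obeys an explicit recursion and is at most exponential in $r$. For the upper bounds we look at the last times at which the momentum passes a geometric sequence of levels, and obtain a packing problem. For the lower bounds we convert suitably ordered packings into damping laws. Two sets of examples with $r=2$ illustrate the size of the effect and the role of each assumption on the damping.

\section{Main Results}

We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, $\|\cdot\|$ for the associated vector and operator norms, and $\preceq$ for the usual order on symmetric matrices. Logarithms are natural. The letters $c$ and $C$ stand for positive absolute constants, which may differ between statements.

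\subsection{Equations of Motion and the Amplification Factor}

Let $x\in\R^r$, and let $y$ range over a smooth manifold. We consider Lagrangians
\[
L=\tfrac12\dot x^TM(y)\dot x+\dot x^TG(y)\dot y+\tfrac12\dot y^TH(y)\dot y-V(y)
\]
with positive definite mass matrix, so that $x$ is cyclic. Our assumptions are as follows.
\begin{itemize}
\item[H1)] The variables $y$ are fully actuated. The only external force on $x$ is $-K(x)\dot x$, where $K=(k_{ij})$ is of class $C^1$.
\item[H2)] (Symmetry) $k_{ij}=k_{ji}$.
\item[H3)] (Integrability) $\partial k_{ij}/\partial x_l=\partial k_{il}/\partial x_j$.
\item[H4)] (Semi-definiteness) $\ip{K(x)v}{v}\ge0$ for all $x$ and $v$.
\item[H5)] The motion starts from rest, and along it
\[
c_1I\preceq M\preceq c_2I,\qquad\|G\|\le c_3,\qquad\|\dot y\|\le c_4
\]
for some positive numbers $c_1,\dots,c_4$.
\end{itemize}
Assumptions H1)--H3) and the bounds in H5) are those of \cite{CJ2}. Assumption H4) says that the damping force never does positive work. It is not made in \cite{CJ2}, and Section \ref{sec:fail} shows why it is needed here. The conditions of \cite{CJ2} on critical points and on growth at infinity are not needed.

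Let $p=-\partial L/\partial\dot x$ and $d=-G\dot y$. The equations for the cyclic variables are
\begin{equation}\label{eq:sys}
M(t)\dot x=d(t)-p,\qquad\dot p=K(x)\dot x,\qquad p(0)=0.
\end{equation}
As observed in \cite{CJ2}, H2) and H3) make $K$ the Hessian of a function $U$. We choose $U$ with $\nabla U(x(0))=0$. Then $p=\nabla U(x)$ along the motion, and $U$ is convex by H4).

Define the \emph{amplification factor} $B(r,\kappa)$ as the supremum of $\|p(t)\|/(c_3c_4)$ over all times, systems and motions that satisfy H1)--H5) with $c_2/c_1\le\kappa$. It controls both position and velocity:
\[
\|\nabla U(x(t))\|\le B(r,\kappa)\,c_3c_4,\qquad
\|\dot x(t)\|\le(B(r,\kappa)+1)\,c_3c_4/c_1.
\]
Conversely, $\|\dot x\|\ge(\|p\|-c_3c_4)/c_2$, so a large momentum entails a large velocity. After rescaling $U$ and time, we assume from now on that
\begin{equation}\label{eq:norm}
I\preceq M(t)\preceq\kappa I,\qquad\|d(t)\|\le1.
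\end{equation}
For $r=1$ we have $p\dot p\le0$ whenever $|p|\ge1$, while constant $K>0$ and $d=1$ give $p\to1$. Thus $B(1,\kappa)=1$.

Define $\varphi\in[0,\pi/2)$ and $\gamma$ by
\[
\sin\varphi=\frac{\kappa-1}{\kappa+1},\qquad
\gamma=\cos\varphi=\frac{2\sqrt\kappa}{\kappa+1},
\]
and note that $\kappa^{-1/2}\le\gamma\le2\kappa^{-1/2}$. The first part of the next lemma is a form of the Kantorovich inequality.

\begin{lemma}\label{lem:angle}
\begin{enumerate}
\item If $I\preceq M\preceq\kappa I$ and $v\ne0$, then the angle between $v$ and $Mv$ is at most $\varphi$.
\item If the angle between unit vectors $a$ and $b$ is at most $\varphi$, then
\[
M[a,b]=\tfrac{\kappa+1}{2}\,(I+aa^T-bb^T)
\]
lies between $I$ and $\kappa I$ and maps $b$ to a positive multiple of $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $(M-I)(\kappa I-M)\succeq0$, we have
\[
(\kappa+1)\ip{Mv}{v}\ge\|Mv\|^2+\kappa\|v\|^2\ge2\sqrt\kappa\,\|Mv\|\|v\|.
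\]
For the second part, let $\theta$ be the angle between $a$ and $b$. The eigenvalues of $aa^T-bb^T$ belong to $\{0,\pm\sin\theta\}$, and $(I+aa^T-bb^T)b=(\cos\theta)a$.
\end{proof}

Taking $v=-\dot x$, so that $p=Mv+d$, we obtain
\begin{equation}\label{eq:descent}
-\frac{d}{dt}U(x(t))=\ip pv\ge(\gamma\|p-d\|-1)\|v\|\ge(\gamma\|p\|-2)\|\dot x\|.
\end{equation}

\begin{remark}\label{rem:old}
Suppose that $k_-I\preceq K\preceq k_+I$ with $k_->0$, and normalize $\min U=0$. Then $2k_-U\le\|p\|^2\le2k_+U$. By \eqref{eq:descent}, $U$ cannot rise above $2/(\gamma^2k_-)$, so $\|p\|\le(2/\gamma)\sqrt{k_+/k_-}$. This is the kind of estimate that the Lyapunov argument of \cite{CJ2} provides. It does not show that $B(r,\kappa)$ is finite.
\end{remark}

\subsection{Damping-Independent Boundedness}

We first extract a finite configuration of vectors from a motion with large momentum.

\begin{lemma}\label{lem:last}
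Let $R>2/\gamma$, $A>1$ and $\gamma_0=\gamma-2/R$. Suppose that $\|p(T)\|>RA^N$ for an integer $N\ge1$. Then there are unit vectors $u_1,\dots,u_N$ and nonzero vectors $z_1,\dots,z_N$ such that the numbers $g_k=\ip{u_k}{z_k}$ satisfy
\begin{align}
g_k&\ge\gamma_0A^{j-k}\|z_j\| &&(j\ge k),\label{eq:a}\\
\ip{u_j}{z_k}&\le A^{k-j}g_k+g_j &&(j>k).\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
Let $R_k=RA^k$, and let $t_k$ be the last time before $T$ at which $\|p\|=R_k$. Then $t_1<\dots<t_N$, and $\|p\|\ge R_k$ on $[t_k,T]$. Put
\[
u_k=p(t_k)/R_k,\qquad z_k=x(t_k)-x(T),\qquad F_k=U(x(t_k))-U(x(T)).
\]
On $[t_1,T]$ we have $\dot x\ne0$, because $\|p\|>1$. Hence \eqref{eq:descent} gives $F_1>\dots>F_N>0$ and $F_j\ge\gamma_0R_j\|z_j\|$. In particular $z_k\ne0$. Convexity at $x(t_k)$ gives $R_kg_k\ge F_k$, and \eqref{eq:a} follows. Convexity at $x(t_j)$ gives
\[
R_j\ip{u_j}{z_k-z_j}\le F_k-F_j\le R_kg_k,
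\]
which is \eqref{eq:b}.
\end{proof}

The next lemma limits the size of such configurations. The square-root scale in its proof is the one familiar from Dudley's approximation of convex sets \cite{Dudley}.

\begin{lemma}\label{lem:pack}
Let $r\ge2$, and let $(u_k,e_k)$ be a finite sequence of pairs of unit vectors in $\R^r$. Suppose that $m_k=\ip{u_k}{e_k}>0$ and that $\ip{u_j}{e_k}\le m_k/2$ for all $j>k$. Then
\[
\sum_km_k^{r/2}\le8\pi\cdot9^r.
\]
\end{lemma}
\begin{proof}
Fix $k$ and write $m=m_k$. Choose a unit vector $\tau\perp u_k$ with $e_k=mu_k+\sqrt{1-m^2}\,\tau$. Let $E_k$ be the set of all $v=\lambda u_k+s\tau+w$ with
\[
1<\lambda\le1+\frac m{64},\qquad\frac18\le s\le\frac14,\qquad
w\perp u_k,\tau,\qquad\|w\|\le\frac{\sqrt m}8.
\]
Take $v\in E_k$ and $j>k$, and put $\Delta=u_k-u_j$. Then $\ip{u_k}\Delta=\|\Delta\|^2/2$ and $\ip{e_k}\Delta\ge m/2$. If $\|\Delta\|^2\ge1/2$, then
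\[
\ip v\Delta\ge\|\Delta\|\Big(\frac{\|\Delta\|}2-\frac{\sqrt5}8\Big)>\frac1{64}.
\]
If $\|\Delta\|^2<1/2$, then $\ip\tau\Delta\ge m/4$, and so
\[
\ip v\Delta\ge\frac{\|\Delta\|^2}2+\frac m{32}-\|w\|\|\Delta\|
\ge\frac m{32}-\frac{\|w\|^2}2>\frac m{64}.
\]
In both cases $\ip v{u_j}=\lambda-\ip v\Delta<1$. Every point of $E_j$ has inner product greater than $1$ with $u_j$, so the sets $E_k$ are disjoint.

Let $\omega_r$ be the volume of the unit ball of $\R^r$, with $\omega_0=1$. The set $E_k$ has volume $8^{-r-1}\omega_{r-2}m_k^{r/2}$ and lies in the ball of radius $9/8$ about the origin. Since $\omega_r/\omega_{r-2}=2\pi/r\le\pi$, the lemma follows.
\end{proof}

\begin{theorem}[Damping-Independent Boundedness]\label{thm:upper}
For all $r\ge2$ and $\kappa\ge1$,
\[
\log B(r,\kappa)\le53\,(162\sqrt\kappa)^{r/2}.
\]
\end{theorem}
\begin{proof}
Take $R=4/\gamma$ and $A=8$, so that $\gamma_0=\gamma/2$. Suppose that $\|p(T)\|>RA^N$, and apply Lemma \ref{lem:last}. Put $e_k=z_k/\|z_k\|$ and $m_k=g_k/\|z_k\|$.

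Call $k$ a \emph{record} if $4^jg_j\le4^kg_k$ for all $j>k$. The index $N$ is a record. If $k$ is a record and $j>k$, then \eqref{eq:b} gives $\ip{u_j}{e_k}\le(\frac18+\frac14)m_k$. Hence Lemma \ref{lem:pack} applies to the records.

For a record $k$, let $k'$ be the preceding record, or $0$ if there is none. Put $l_k=k-k'$ and $i=k'+1$. The first record at or after $i$ is the first index at which $\max_{j\ge i}4^jg_j$ is attained. Thus $4^ig_i\le4^kg_k$, and \eqref{eq:a} gives
\[
m_k\ge4^{i-k}\frac{g_i}{\|z_k\|}\ge\gamma_02^{k-i}=\gamma_02^{l_k-1}\ge\gamma_0l_k.
\]
Summing over the records, we find
\[
N=\sum l_k\le\sum l_k^{r/2}\le\gamma_0^{-r/2}\sum m_k^{r/2}\le N_*,
\qquad N_*=8\pi(162/\gamma)^{r/2}.
\]
Therefore $B(r,\kappa)\le(4/\gamma)8^{N_*+1}$. The stated bound follows from $8\pi\log8<52.3$, $\log(32/\gamma)\le0.2\,(162/\gamma)^{r/2}$ and $1/\gamma\le\sqrt\kappa$.
\end{proof}

For $\kappa$ close to $1$ and large $r$ there is a better estimate. Let $P(r,s)$ be the largest number of unit vectors in $\R^r$ whose mutual inner products are at most $s$. Kabatiansky and Levenshtein \cite{KL} proved that, for $0<s<1$,
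\begin{equation}\label{eq:KL}
\limsup_{r\to\infty}\frac{\log P(r,s)}r\le(1+a)\log(1+a)-a\log a,
\qquad a=\frac{1-\sqrt{1-s^2}}{2\sqrt{1-s^2}}.
\end{equation}

\begin{theorem}[Boundedness for Nearly Constant Inertia]\label{thm:upper2}
For $1<\kappa\le3/2$,
\[
\limsup_{r\to\infty}\frac{\log\log B(r,\kappa)}r\le C(\kappa-1)^4\log\frac1{\kappa-1}.
\]
\end{theorem}
\begin{proof}
Let $0<\epsilon<\gamma/2$. Apply Lemma \ref{lem:last} with $R=2/\epsilon$, so that $\gamma_0=\gamma-\epsilon$, and with $A=(1+1/\gamma_0)/\epsilon$. Put $e_k=z_k/\|z_k\|$. From \eqref{eq:a}, \eqref{eq:b} and $g_j\le\|z_j\|$ we get $\ip{u_k}{e_k}\ge\gamma_0$, and $\ip{u_j}{e_k}\le\epsilon$ for $j>k$. Splitting $u_k$ into its components along and orthogonal to $e_k$ shows that
\begin{equation}\label{eq:mean}
\ip{u_k}v\le\epsilon+\sqrt{1-\gamma_0^2}\,\|v\|
\end{equation}
for every convex combination $v$ of the vectors $u_j$ with $j>k$.

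Let $q=\lceil1/\epsilon\rceil$, and consider a subfamily of the $u_k$ whose mutual inner products are at most $s\ge0$. The mean of any $q$ of its members has squared norm at most $s+\epsilon$. By \eqref{eq:mean}, each member therefore has fewer than $q$ later members with which its inner product exceeds
\[
\Psi_\epsilon(s)=\epsilon+\sqrt{1-(\gamma-\epsilon)^2}\,\sqrt{s+\epsilon}.
\]
Go through the subfamily in order, keeping each surviving member and discarding these later ones. At least a fraction $1/q$ remains, with mutual inner products at most $\Psi_\epsilon(s)$.

The iterates of $\Psi_0(s)=\sqrt s\,\sin\varphi$, started at $s=1$, converge to $\sin^2\varphi$. By continuity we can choose first $J$ and then $\epsilon$, depending only on $\kappa$, so that the $J$-th iterate of $\Psi_\epsilon$ at $1$ is at most $s_*=2\sin^2\varphi$. Thus $N\le q^JP(r,s_*)$. Since $R$, $A$, $q$ and $J$ do not depend on $r$, the upper limit in the theorem is bounded by \eqref{eq:KL} with $s=s_*$. There $a\le s_*^2\le(\kappa-1)^4\le1/16$, which gives the assertion.
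\end{proof}

\subsection{Choice of Damping, Inertia and Control}

For lower bounds we may treat $M(t)$ and $d(t)$ as free inputs, because one actuator can generate both.

\begin{lemma}\label{lem:real}
Let $K$ be a smooth matrix field. Let $(x,p)$ solve \eqref{eq:sys} on $[0,T]$ for piecewise continuous $M$ and $d$ satisfying \eqref{eq:norm}, and let $\delta>0$. For all sufficiently small $\epsilon>0$ there is a smooth mechanical system, with damping matrix $K+\epsilon I$ and one actuated variable on a circle, that has a motion on which $\|p\|$ exceeds $\|p(T)\|-\delta$. This motion satisfies H5) with $c_1=c_3=c_4=1$ and $c_2=\kappa$, and the actuator stops in finite time.
\end{lemma}
\begin{proof}
Approximate $M$ and $d$ in $L^1$ by smooth functions that satisfy \eqref{eq:norm} and equal $I$ and $0$ near both ends of $[0,T]$. Replace $K$ by $K+\epsilon I$. By Gronwall's inequality, the change in $p(T)$ can be made smaller than $\delta$.

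Extend $M$ and $d$ by $I$ and $0$ to the circle $\R/(T+2)\mathbb Z$. Take $V=0$ and the mass matrix
\[
\begin{pmatrix}M(y)&-d(y)\\-d(y)^T&2\end{pmatrix},
\]
which is positive definite because $d^TM^{-1}d\le1$. Prescribe a smooth $y(t)$ with $0\le\dot y\le1$ that starts from rest at $-1$, crosses $[0,T]$ at unit speed, and then stops. The required control force is read off from the Euler--Lagrange equation for $y$. The cyclic variables remain at rest until $y=0$. They then follow \eqref{eq:sys} with the chosen inputs until $y=T$.
\end{proof}

If $K$ satisfies H2)--H4), then $K+\epsilon I$ is the Hessian of a strongly convex function. The resulting system thus satisfies all hypotheses of the self-recovery and boundedness theorems of \cite{CJ2}.

We next choose the damping. Call $p_1,\dots,p_N\in\R^r$ a \emph{chain} if $\|p_1\|=1$, the first coordinates of the $p_i$ are positive and nondecreasing, and there are nonzero vectors $e_1,\dots,e_{N-1}$ such that
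\begin{itemize}
\item[(i)] $\ip{p_j}{e_i}\le\ip{p_{i+1}}{e_i}<\ip{p_i}{e_i}$ for all $j>i$;
\item[(ii)] $e_i$ makes an angle of at most $\varphi$ with both $p_i$ and $p_{i+1}$.
\end{itemize}

\begin{lemma}\label{lem:chain}
Every chain satisfies $\|p_N\|\le B(r,\kappa)$.
\end{lemma}
\begin{proof}
Let $0<\epsilon<1$ and multiply all $p_i$ by $1-\epsilon$. Put $p_0=0$ and $e_0=(-\epsilon,0,\dots,0)$. Then (i) also holds for $i=0$.

By downward induction on $i$ we construct affine functions $\ell_i$ with gradient $p_i$, and points $X_i=X_{i+1}+s_ie_i$ with $s_i>0$. They will have the following property: among the functions constructed so far, $\ell_j$ is the only largest one at $X_j$, and only $\ell_j$ and $\ell_{j+1}$ can be largest on the segment $[X_j,X_{j+1}]$.

Start with $X_N=0$ and $\ell_N=\ip{p_N}{\cdot}$. Suppose the construction has reached $i+1$. By (i), $\ell_{i+1}$ stays strictly above $\ell_{i+2},\dots,\ell_N$ on the whole ray $X_{i+1}+se_i$, $s\ge0$. Choose the constant term of $\ell_i$ so negative that $\ell_i<\ell_{i+1}$ on the polygon from $X_{i+1}$ to $X_N$. Since $\ip{p_i-p_{i+1}}{e_i}>0$, the ray contains a point where $\ell_i>\ell_{i+1}$. Take it as $X_i$. This completes the induction.

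Let $U$ be the convolution of $\max_i\ell_i$ with a smooth probability density supported in a small ball about $0$. Then $U$ is smooth and convex, with bounded Hessian $K$. If the ball is small enough, compactness of the segments gives $\nabla U(X_i)=p_i$ for all $i$, and $\nabla U\in[p_i,p_{i+1}]$ on $[X_i,X_{i+1}]$.

We now drive $x$ along the polygon from $X_0$, where $p=\nabla U(x)$ vanishes, to $X_N$. On the first segment use $M=I$ and $d=p-e_0$. Then $\|d\|\le1$ and $\dot x=-e_0$. On the segment $[X_i,X_{i+1}]$ with $i\ge1$, the angle between $p$ and $e_i$ is at most $\varphi$, by (ii) and the convexity of a circular cone. Use $d=0$ and $M=M[p/\|p\|,e_i/\|e_i\|]$. By Lemma \ref{lem:angle}, $\dot x$ is a negative multiple of $e_i$, and its norm is bounded away from zero. Hence $X_N$ is reached in finite time, with piecewise continuous inputs. Apply Lemma \ref{lem:real} and let $\epsilon\to0$.
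\end{proof}

\subsection{Damping-Induced Amplification}

To match Theorem \ref{thm:upper} we need a dense packing whose points can be visited one after another by nearly shortest steps. The integer grid has such an ordering, but it loses a factor of order $\sqrt k$ in radius in dimension $k$. We remove this loss by perturbing the grid with binary words, chosen greedily as in the Gilbert--Varshamov argument.

\begin{lemma}\label{lem:snake}
For all integers $k\ge0$ and $n\ge1$ there is a list of $n^k$ points of $\R^k$, starting at $0$ and of norm at most $Cn$, in which any two points have squared distance at least $1$ and consecutive points have squared distance at most $3/2$.
\end{lemma}
\begin{proof}
List $\{0,\dots,n-1\}^k$ in back-and-forth order as $z_1=0,z_2,\dots$, so that consecutive points are at distance $1$. Fix $t>0$ with $\sum_{m\in\mathbb Z}e^{-tm^2}\le e^{1/2000}$, and then $\Lambda\ge4$ with $2t/\Lambda^2\le1/2000$. If $k<16\Lambda^2$, the list $(z_i)$ itself works with $C=4\Lambda$.

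Let $k\ge16\Lambda^2$. Call distinct grid points \emph{near} if their squared distance is at most $2k/\Lambda^2$. The number of points near a given one is at most
\[
e^{2tk/\Lambda^2}\Big(\sum_{m\in\mathbb Z}e^{-tm^2}\Big)^k\le e^{k/1000}.
\]
By Hoeffding's inequality, for a given $b'\in\{0,1\}^k$, at most a fraction $2e^{-k/200}$ of all $b\in\{0,1\}^k$ violate
\begin{equation}\label{eq:ham}
0.45k\le\|b-b'\|^2\le0.55k.
\end{equation}
Since $k\ge256$, we have $2e^{-k/200}e^{k/1000}<1$. We can therefore choose $b_1,b_2,\dots\in\{0,1\}^k$ successively so that $b_i$ and $b_j$ satisfy \eqref{eq:ham} whenever $z_i$ and $z_j$ are near.

Put $\zeta_i=\Lambda z_i+b_i$. The vector $\Delta=z_i-z_j$ has integer entries, so $|\ip\Delta{b_i-b_j}|\le\|\Delta\|^2$. Hence
\[
\tfrac12\Lambda^2\|\Delta\|^2\le\|\zeta_i-\zeta_j\|^2-\|b_i-b_j\|^2\le\tfrac32\Lambda^2\|\Delta\|^2.
\]
It follows that $\|\zeta_i-\zeta_j\|^2\ge0.45k$ for all $i\ne j$, whether or not $z_i$ and $z_j$ are near. Consecutive grid points are near, and for them $\|\zeta_i-\zeta_j\|^2\le0.55k+\frac32\Lambda^2\le\frac32(0.45k)$. Finally, $\|\zeta_i-\zeta_1\|\le\Lambda n\sqrt k$. So the points $(\zeta_i-\zeta_1)/\sqrt{0.45k}$ have all the required properties.
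\end{proof}

\begin{theorem}[Damping-Induced Amplification]\label{thm:lower}
There is an absolute constant $C_1$ such that, for all integers $r\ge2$ and $n\ge1$,
\[
B(r,\kappa)\ge2^{\,n^r-1}\qquad\text{whenever }\kappa\ge C_1n^4.
\]
\end{theorem}
\begin{proof}
Take the list of Lemma \ref{lem:snake} with $k=r-2$. Run through it $n^2$ times, alternately forwards and backwards, repeating the end point at each turn. This gives $\xi_1,\dots,\xi_N$ with $N=n^r$. Let $\eta_j\in\{0,\dots,n^2-1\}$ be the number of the pass that contains the index $j$, and put
\[
Q_i(j)=\|\xi_j-\xi_i\|^2+\eta_j-\eta_i,\qquad D_i=Q_i(i+1).
\]
Then $Q_i(j)\ge1$ for $j>i$, $1\le D_i\le3/2$, and $Q_{i+1}(i)\le D_i$. Consequently the functions
\[
f_i(j)=D_i+\tfrac18-Q_i(j)-\tfrac34Q_{i+1}(j)
\]
satisfy
\begin{equation}\label{eq:f}
f_i(i)\ge\tfrac38,\qquad f_i(i+1)=\tfrac18,\qquad f_i(j)<0\quad(j\ge i+2).
\end{equation}

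We make these functions linear by the usual lifting to a paraboloid. Set
\[
u_j=\Big(1,\ \frac{\xi_j}n,\ \frac{\|\xi_j\|^2+\eta_j}{n^2}\Big)\in\R^r.
\]
Then $Q_i(j)$ is the inner product of $u_j$ with $(\|\xi_i\|^2-\eta_i,\,-2n\xi_i,\,n^2)$. Hence $f_i(j)=\ip{u_j}{e_i}$ for vectors $e_i$, and there is an absolute constant $C_2$ with $\|u_j\|\le C_2$ and $\|e_i\|\le C_2n^2$.

Let $p_j=2^{j-1}u_j$. Then $p_1=(1,0,\dots,0)$, the first coordinates increase, and \eqref{eq:f} gives (i). The cosines of the angles in (ii) are at least $1/(8C_2^2n^2)$. This is at least $2\kappa^{-1/2}\ge\gamma$ when $\kappa\ge256\,C_2^4n^4$. Thus $(p_j)$ is a chain with $\|p_N\|\ge2^{N-1}$, and Lemma \ref{lem:chain} applies.
\end{proof}

\begin{corollary}\label{cor:main}
For all $r\ge2$ and $\kappa\ge1$,
\[
\exp\big((c\kappa)^{r/4}\big)\le B(r,\kappa)\le\exp\big((C\kappa)^{r/4}\big).
\]
\end{corollary}
\begin{proof}
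The upper bound follows from Theorem \ref{thm:upper}. For the lower bound take $c=1/(256C_1)$. If $\kappa\ge16C_1$, use Theorem \ref{thm:lower} with $n=\lfloor(\kappa/C_1)^{1/4}\rfloor\ge2$. Since $n^4\ge\kappa/(16C_1)$, it gives $\log B\ge n^r/2\ge(c\kappa)^{r/4}$. If $\kappa<16C_1$, then $(c\kappa)^{r/4}\le1/4<\log\sqrt2$, and $B\ge\sqrt2$ by Theorem \ref{thm:const} below.
\end{proof}

The lower bound in Corollary \ref{cor:main} is doubly exponential in $r$ only when $c\kappa>1$. A different chain covers every $\kappa>1$. We use the Johnson--Lindenstrauss lemma \cite{JL} in its inner-product form: if $0<\epsilon<1$ and $N\le\exp(c\epsilon^2m)$, then any $N$ unit vectors of a Euclidean space can be replaced by unit vectors of $\R^m$ so that each inner product changes by at most $\epsilon$.

\begin{theorem}[Amplification for Nearly Constant Inertia]\label{thm:lower2}
For all $r\ge2$ and $\kappa>1$,
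\[
B(r,\kappa)\ge\Big(1+\frac{1-\gamma}4\Big)^{N-1},\qquad
N=\big\lfloor\exp\big(c(1-\gamma)^2r\big)\big\rfloor.
\]
In particular, for $1<\kappa\le3/2$ and with another absolute constant $c$,
\[
\liminf_{r\to\infty}\frac{\log\log B(r,\kappa)}r\ge c(\kappa-1)^4.
\]
\end{theorem}
\begin{proof}
Let $\beta=(1-\gamma)/2<1/2$, $\epsilon=\beta/8$ and $\rho=1+\beta/2$. There are unit vectors with inner products $(1-\beta)^{|i-j|}$: obtain each from its predecessor by multiplying by $1-\beta$ and adding a component in a new orthogonal direction. For $N$ as in the statement, we thus find unit vectors $w_1,\dots,w_N\in\R^{r-1}$ with
\[
|\ip{w_i}{w_j}-(1-\beta)^{|i-j|}|\le\epsilon.
\]
Put
\[
p_i=\frac{\rho^{i-1}}{\sqrt{1+\epsilon}}(\sqrt\epsilon,w_i),\qquad
e_i=(-\sqrt\epsilon,w_i),\qquad g_{ij}=\ip{w_i}{w_j}-\epsilon.
\]
Then $\ip{p_j}{e_i}=\rho^{j-1}g_{ij}/\sqrt{1+\epsilon}$ and $g_{ij}\le(1-\beta)^{|i-j|}$. Since $\rho(1-\beta)\le1-\beta/2$, we have $\rho g_{i,i+1}<1-\epsilon=g_{ii}$. For $j\ge i+2$,
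\[
\rho^{j-i-1}g_{ij}\le(1-\beta)(1-\beta/2)\le1-\beta-2\epsilon\le g_{i,i+1}.
\]
This proves (i). The cosines in (ii) are at least $(1-\beta-2\epsilon)/(1+\epsilon)\ge1-2\beta=\gamma$. So $(p_i)$ is a chain with $\|p_N\|=\rho^{N-1}$, and Lemma \ref{lem:chain} gives the first assertion. The second follows from $1-\gamma=(\sqrt\kappa-1)^2/(\kappa+1)$.
\end{proof}

Theorem \ref{thm:upper2} shows that the power $4$ cannot be lowered. Since $B$ is nondecreasing in $\kappa$, it also shows that $\log\log B(r,1)=o(r)$. Thus $B(r,\kappa)$ is doubly exponential in $r$ if and only if $\kappa>1$.

\begin{remark}
Replace $U(x)$, $x(t)$, $M(t)$, $d(t)$ by $U(\lambda x)/\lambda$, $x(\lambda t)/\lambda$, $M(\lambda t)$, $d(\lambda t)$, where $\lambda>0$. The momentum takes the same values as before, while the damping matrix becomes $\lambda K(\lambda x)$. The damping matrices constructed above are bounded and uniformly positive definite. Hence the lower bounds hold with damping that is uniformly as weak, or uniformly as strong, as one wishes.
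\end{remark}

\subsection{Constant Damping Matrix: A Special Case}

Let $B_0(r,\kappa)$ be defined like $B(r,\kappa)$, but with $K$ required to be constant. Define $S_0=0$ and
\begin{equation}\label{eq:rec}
a_j=\frac{1+S_{j-1}\sin\varphi}{\cos\varphi},\qquad S_j=\sqrt{S_{j-1}^2+a_j^2}\qquad(j\ge1).
\end{equation}

\begin{theorem}[Exact Amplification for Constant Damping]\label{thm:const}
For all $r\ge2$ and $\kappa\ge1$ we have $B_0(r,\kappa)=S_r\ge\sqrt r$. In particular $B_0(r,1)=\sqrt r$, and for $\kappa>1$,
\[
\gamma^{-r}\le B_0(r,\kappa)\le\frac{\gamma^{-r}}{1-\gamma}.
\]
\end{theorem}
\begin{proof}
After a rotation, $K=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $0\le\lambda_1\le\dots\le\lambda_r$. In this proof $p_j$ denotes the $j$-th component of $p$.

For the upper bound we show by induction on $j$ that $|p_j|\le a_j$ at all times. If $\lambda_j=0$, then $p_j\equiv0$. Otherwise put
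\[
q=(0,\dots,0,p_j,\dots,p_r),\qquad v=M^{-1}q,\qquad
W=\sum_{i\ge j}\frac{p_i^2}{2\lambda_i}.
\]
The vector $p-q$ is orthogonal to $q$, and its norm is at most $S_{j-1}$ by the induction hypothesis. By Lemma \ref{lem:angle},
\[
-\dot W=\ip v{p-d}\ge\|v\|\,\big(\|q\|\cos\varphi-S_{j-1}\sin\varphi-1\big).
\]
So $\dot W<0$ when $\|q\|>a_j$. Since $\|q\|^2\ge2\lambda_jW$ and $W(0)=0$, we conclude that $p_j^2\le2\lambda_jW\le a_j^2$. Hence $\|p\|\le S_r$.

For the lower bound take $\lambda_j=\Lambda^j$ with $\Lambda$ large, and let $b_1,\dots,b_r$ be the coordinate vectors. We steer $p$ in $r$ stages. Stage $j$ lasts for a time $\tau/\lambda_j$ and aims at $p^*=(a_1,\dots,a_j,0,\dots,0)$. Write $p^*=S_{j-1}\nu+a_jb_j$ with a unit vector $\nu\perp b_j$. This determines $\nu$ for $j\ge2$, while for $j=1$ we use $\nu=\pm b_2$. Choose the inputs
\[
d=b_j\cos\varphi-\nu\sin\varphi,\qquad M=M[\nu\cos\varphi+b_j\sin\varphi,\ \nu].
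\]
By \eqref{eq:rec}, $\ip{p^*}d=1$, so $p^*-d$ is parallel to $\nu\cos\varphi+b_j\sin\varphi$. Thus $M^{-1}(p^*-d)$ is parallel to $\nu$ and has no $j$-th component. In the time variable $s=\lambda_jt$ we obtain
\begin{equation}\label{eq:stage}
\frac{dp_j}{ds}=-\ip{b_j}{M^{-1}(p-p^*)},\qquad\ip{b_j}{M^{-1}b_j}\ge\frac1\kappa.
\end{equation}

In stage $1$, switch between $\nu=b_2$ and $\nu=-b_2$ at equal intervals. As the switching frequency tends to infinity, the solution converges to that of the averaged linear equation. The two inputs are mirror images under $b_2\mapsto-b_2$, and both preserve the span of $b_1,b_2$. So the averaged solution stays on the $b_1$-axis. By \eqref{eq:stage}, it ends with $|p_1-a_1|\le a_1e^{-\tau/\kappa}$.

In stage $j\ge2$ the inputs preserve the span of $b_1,\dots,b_j$, so $p_i$ remains zero for $i>j$. For $i<j$, the component $p_i$ changes by $O(\tau/\Lambda)$, because $p$ is bounded. If these components stay within $\delta$ of the $a_i$, then \eqref{eq:stage} shows that the stage ends with $|p_j-a_j|\le a_je^{-\tau/\kappa}+O(\delta)$. The implied constants depend only on $r$ and $\kappa$.

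Let first the switching frequency, then $\Lambda$, and then $\tau$ tend to infinity. The final value of $p$ tends to $(a_1,\dots,a_r)$, and Lemma \ref{lem:real} gives $B_0\ge S_r$.

Finally, $a_j\ge1$, with equality when $\kappa=1$. The remaining estimates follow from $\gamma^2S_j^2=S_{j-1}^2+2S_{j-1}\sin\varphi+1$, which gives $S_1=1/\gamma$ and $S_{j-1}\le\gamma S_j\le S_{j-1}+1$.
\end{proof}

\section{Examples}

All examples in this section have two cyclic variables. By Lemma \ref{lem:real}, it is enough to specify the damping and the inputs in \eqref{eq:sys}.

\subsection{Momentum on a Logarithmic Spiral}

For $r=2$, Corollary \ref{cor:main} says that $\log B$ has order $\sqrt\kappa$. A simple chain gives an explicit constant. Let $\kappa>1$, $0<\psi<\varphi$ and $-\pi/2<\theta_1<\psi$, and consider
\[
\Gamma(\theta)=e^{(\theta-\theta_1)\tan\psi}(\cos\theta,\sin\theta),
\qquad\theta_1\le\theta\le\psi.
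\]
Its first coordinate is positive and increasing. Take a partition $\theta_1<\dots<\theta_N=\psi$ of mesh at most $\varphi-\psi$. Let $p_i=\Gamma(\theta_i)$, and let $e_i$ be the unit vector with polar angle $\theta_i-\psi$. Then (ii) holds. The derivative of $\ip{\Gamma(\theta)}{e_i}$ is a negative multiple of $\sin(\theta-\theta_i)$, so (i) holds as well. Letting $\psi\to\varphi$ and $\theta_1\to-\pi/2$ gives
\[
B(2,\kappa)\ge\exp\Big(\Big(\frac\pi2+\varphi\Big)\frac{\kappa-1}{2\sqrt\kappa}\Big).
\]
For $\kappa=100$, one cyclic variable admits no amplification. With two cyclic variables and constant damping, the worst-case factor is $S_2\approx30.5$. With position-dependent damping it exceeds $2\times10^6$.

\subsection{Damping Forces without a Uniform Bound}\label{sec:fail}

If any one of H2), H3) and H4) is omitted, the amplification factor becomes infinite, even for $M=I$. We identify $\R^2$ with $\mathbb C$ where convenient.

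\emph{Without symmetry.} Let $K$ be multiplication by $\epsilon+i$, where $\epsilon>0$. It satisfies H3) and H4). For $d=e^{-it}$, the solution of \eqref{eq:sys} is
\[
p=\frac{\epsilon+i}\epsilon\,(1-e^{-\epsilon t})\,e^{-it},
\]
whose modulus eventually exceeds $1/\epsilon$.

\emph{Without integrability.} Let $p(\theta)=\frac12\theta e^{i\theta}$ on an arbitrarily long interval $[0,\Theta]$. Put $d=p'/|p'|$ and $v=d-p$. Then
\[
\ip{p'}v=\tfrac12\sqrt{1+\theta^2}-\tfrac14\theta>0.
\]
Define time by $dt=e^{\Lambda\theta}d\theta$, and let $x(\theta)=\int_0^\theta e^{\Lambda s}v(s)\,ds$, so that $\dot x=v$. There are $\alpha,\beta>0$, independent of $\Lambda$, with $\ip{v(s)}{v(\theta)}\ge\alpha-\beta(\theta-s)$ for $s\le\theta$. On any interval $[\theta',\theta]$, the mean of $\theta-s$ with weight $e^{\Lambda s}$ is at most $1/\Lambda$. For $\Lambda>\beta/\alpha$ we thus have $\ip{x(\theta)-x(\theta')}{v(\theta)}>0$ whenever $\theta'<\theta$. So $x$ is an embedded arc.

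Along this arc, $I+dd^T-vv^T/\|v\|^2$ is positive definite, and a suitable positive multiple of it maps $\dot x$ to $\dot p$. A partition of unity extends this multiple to a smooth, symmetric, positive definite field $K$ on the plane. It satisfies H2) and H4), and the momentum reaches $\Theta/2$.

\emph{Without semi-definiteness.} Let $0<\epsilon<1/8$. Let $f$ be smooth and nonincreasing, equal to $2$ on $(-\infty,1/8]$ and to $1$ on $[1/8+\epsilon,\infty)$. Take for $K$ the Hessian of
\[
U=\tfrac12\big(x_1^2+f(x_1)x_2^2\big).
\]
The only critical point of $U$ is its minimum at the origin, and both $U$ and $\|\nabla U\|$ tend to infinity with $\|x\|$. Hence both theorems of \cite{CJ2} apply. Start at the origin with $d=(0,1)$, until $x=(0,1/4)$. Then use $d=(1/2,f(x_1)/4)$. This keeps $x_2=1/4$ and gives $\dot x_1\ge1/4$ as long as $x_1\le1/4$. The motion therefore passes a point where $f'\le-1/\epsilon$, and there $\|p\|\ge1/(32\epsilon)-1/4$.

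\section{Conclusion and Future Work}

For positive semi-definite Hessian damping, the boundedness theorem of Chang and Jeon has a quantitative form in which the bound on the momentum does not depend on the damping. For $r\ge2$, the logarithm of the best constant equals $\kappa^{r/4}$ up to a factor $C^{\pm r}$, so no estimate that uses only H1)--H5) can be substantially better. Doubly exponential growth in $r$ needs both a range of inertia, $\kappa>1$, and damping that varies with position. By Remark \ref{rem:old}, it also needs damping coefficients of very different sizes.

Two questions are left open. The first is the exact growth rate of $\log\log B(r,\kappa)$ in $r$. The logarithmic gap between Theorems \ref{thm:upper2} and \ref{thm:lower2} comes from the bound \eqref{eq:KL} for spherical codes. The second is how large the amplification can be for the diagonal, position-dependent damping forces considered in \cite{CJ2}. Theorem \ref{thm:const} gives a lower bound for that class, but our doubly exponential constructions are not restricted to it.

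\end{document}
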